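\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ep}{\varepsilon}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\poly}{poly}

\title{Efficient Identification of Product of Experts Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a product of experts (PoE) model, independent latent variables act multiplicatively on the bias of conditionally iid binary observables. Gordon, Kant, Ma, Schulman and Staicu proved that $O(\ell)$ observables determine a generic model with $\ell$ binary latents up to finitely many choices. They asked for an efficient identification algorithm, and for a treatment of non-binary latents.

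We address both questions. (a) \emph{Every} model with binary latents and rational parameters can be recovered exactly, from polynomially many observables, in deterministic time polynomial in its bit length. No genericity or separation is assumed. (b) For latents with any number of states, and real parameters satisfying an explicit separation condition, there is a polynomial-time algorithm that tolerates noise. For binary latents of constant influence it uses a nearly linear number of observables, and its sample complexity is optimal up to a constant in the exponent. (c) Without separation, identification is NP-hard for latents with four states. The proof of (a) uses $p$-adic interpolation to convert the moments of a model with arbitrary priors into moments of a model with uniform priors.
\end{abstract}

\section{Introduction}

\paragraph{Product of experts models.}
A product of experts~\cite{Hinton} builds a complicated distribution by multiplying simple ones. We study the directed version introduced by Gordon, Kant, Ma, Schulman and Staicu~\cite{GKMSS}. There are independent latent variables $U_1,\dots,U_\ell$, where $U_j$ has $k_j$ states and prior $\pi_{ju}=\Pr(U_j=u)$. Given the latents, the binary observables $X_1,\dots,X_n$ are iid, with
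\[ \Pr(X_i=1\mid U_1=u_1,\dots,U_\ell=u_\ell)=\prod_{j=1}^\ell\alpha_{j,u_j} \]
for nonnegative coefficients $\alpha$. By inclusion--exclusion, knowing the law of the observables is the same as knowing the moments
\[ \mu_t=\Pr(X_1=\dots=X_t=1)=\prod_{j=1}^\ell\ \sum_u\pi_{ju}\alpha_{ju}^t \qquad(1\le t\le n). \]

One can forget the product structure and apply Prony's method~\cite{Prony,Blischke} to a mixture with $\prod_jk_j$ components. This costs exponentially many observables and exponential time. For binary latents, it is shown in~\cite{GKMSS} that $4\ell+1$ observables determine almost every model up to finitely many choices. The proof establishes that a Jacobian is nonsingular; it neither finds the model nor shows that it is unique. The first open question of~\cite{GKMSS} is whether the model can be identified efficiently, and the stated goal of that work is a fast and robust algorithm. Another of its questions concerns non-binary latents.

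\paragraph{Symmetries and the normal form.}
The moments do not change if we relabel states or latents, or rescale the coefficients of each latent by factors whose product is $1$. We remove these symmetries as follows, assuming throughout that $\mu_1>0$. In each latent, discard states of prior zero, merge states with equal coefficients, and give the label $0$ to the state with the largest coefficient. Put $A=\prod_j\alpha_{j0}$ and $C=\prod_j\pi_{j0}$. Number the other states with positive coefficients $1,\dots,m$, and let $I_j$ be the set of those belonging to $U_j$. For $u\in I_j$ put $c_u=\pi_{ju}/\pi_{j0}$ and $x_u=\alpha_{ju}/\alpha_{j0}$. Then
\begin{equation}\label{nf}
\mu_t=CA^t\prod_{j=1}^\ell\Big(1+\sum_{u\in I_j}c_ux_u^t\Big)\quad(t\ge1),\qquad c_u>0,\quad 0<x_u<1 .
\end{equation}
The \emph{normal form} consists of $C$, $A$, and the pairs $(c_u,x_u)$ grouped by latent. It determines all the statistics of the model. When the priors are positive and the coefficients of each latent are positive and distinct, it is precisely the model up to symmetry. To \emph{identify} a model is to compute its normal form.

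\paragraph{Inverting the moment map.}
We prove the following.

\medskip\noindent
\emph{Theorem~\ref{thm:exact}: Every model with $\ell$ binary latents and $B$-bit rational parameters can be identified exactly from $\poly(\ell,B)$ observables, in deterministic time $\poly(\ell,B)$.}

\medskip\noindent
\emph{Theorem~\ref{thm:robust}: A model with $\ell$ latents of at most $k$ states, whose real parameters are $\zeta$-separated and satisfy $x_u\le1-\delta$, can be identified in polynomial time from noisy moments of $O(\ell k^2\delta^{-1}\log(1/\zeta))$ observables.}

\medskip\noindent
\emph{Theorem~\ref{thm:hard}: Unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{thm:exact} does not extend to latents with four states.}

\medskip
Theorem~\ref{thm:exact} allows repeated experts, multiplicative relations among experts, and experts of exponentially small influence. It uses the rationality of the parameters in an essential way, and the degree of its polynomial is large. Theorem~\ref{thm:robust} is the robust result. For binary latents of constant influence it needs $\zeta^{-O(\ell)}$ samples, and Proposition~\ref{prop:lower} shows that $\zeta^{-\Omega(\ell)}$ are necessary.

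The two algorithms are quite different. If $x_u\le1-\delta$, then for moderately large $t$ the logarithm of~\eqref{nf} is close to an affine function plus $\sum_uc_ux_u^t$. This sum has $m$ terms instead of $\prod_jk_j$. We solve for it, use the solution to correct the nonlinear terms, and repeat. The cross terms reveal which states belong to the same latent.

That approach fails when some $x_u$ is exponentially close to $1$. Over the $p$-adic numbers, however, every unit is a root of unity times a number close to $1$, whatever its real size. Polynomial interpolation therefore extends the moments to $p$-adic analytic functions, with an error exponentially small in the number of interpolation points. With uniform priors, the model can be read from the Taylor coefficients of such a function. With general priors, we multiply values of these functions so as to raise the \emph{priors} to a power along with the coefficients. The result is a moment of a model with uniform priors.

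\paragraph{Related work: mixtures, Hadamard products and noisy-OR networks.}
Robust algorithms for a single latent variable are given in~\cite{RSS,GMRS,GJMRS}. Our separation parameter, and the moment-matching form of our lower bound, follow that literature. Products of mixtures were studied as Hadamard products of secant varieties in~\cite{CMS}. Mont\'ufar and Morton~\cite{MM}, and more generally Antolini, Mont\'ufar and Oneto~\cite{AMO}, bound their dimension by comparison with a single mixture. Section~\ref{sec:robust} can be viewed as an algorithmic version of this comparison; the dimension bounds themselves give only local identifiability. The algorithm of Oneto and Vannieuwenhoven~\cite{OV} begins by decomposing the full mixture with $\prod_jk_j$ components.

After complementing the observables, a binary PoE is a noisy-OR network. Arora, Ge, Ma and Risteski~\cite{AGMR} learn such networks by linearizing logarithms of moments. They require rare latents and a weight matrix of full column rank, whereas ours has rank one. We know of no earlier algorithm for the present model that is polynomial in $\ell$, even for uniform priors.

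Several of our tools are classical. The $p$-adic interpolation of exponential sums is Skolem's method~\cite{Skolem}, and the product over roots of unity in Lemma~\ref{lem:power} is a Graeffe transform. The use of Fouvry's primes to force large multiplicative orders comes from~\cite{AKS}. The peak-picking in Lemma~\ref{lem:prony} is a variant of Capon's estimator~\cite{Capon}.

\section{Identifying every model with binary latents}\label{sec:exact}
\subsection{Preliminaries}

\paragraph{The model.}
With binary latents, \eqref{nf} reads
\begin{equation}\label{nfbin}
\mu_t=CA^t\prod_{j=1}^m(1+c_jx_j^t),\qquad m\le\ell .
\end{equation}
The \emph{size} of a fraction $a/b$ in lowest terms is $\log_2\max(|a|,|b|)$. Suppose that all $\pi_{ju}$ and $\alpha_{ju}$ are rationals of size at most $B$, where $B\ge1$. Then $c_j$ and $x_j$ have size at most $2B$, $C$ and $A$ have size at most $\ell B$, and $\mu_t$ has size $O(\ell Bt)$.

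\begin{theorem}\label{thm:exact}
There are a polynomial $n=n(\ell,B)$ and a deterministic algorithm which, given $\ell$, $B$ and the moments $\mu_1,\dots,\mu_n$ of any such model, outputs its normal form in time $\poly(\ell,B)$. It suffices to know the moments to within $2^{-\poly(\ell,B)}$.
\end{theorem}

In particular, two such models with the same law on $n$ observables have the same normal form.

\paragraph{Exact arithmetic.}
We use two standard polynomial-time procedures~\cite{GG,BT}.
\begin{enumerate}
\item \emph{Rational reconstruction.} A rational of size at most $h$ can be computed from an approximation to within $2^{-2h-2}$. If its denominator is prime to $p$, it can also be computed from its residue modulo $p^N$, for any $N\ge2h+2$.
\item \emph{Prony's method.} Suppose a sequence has the form $t\mapsto\sum_sa_s\xi_s^t$, with at most $M$ terms, nonzero rational $a_s$, and distinct nonzero rational $\xi_s$. Then the pairs $(a_s,\xi_s)$ can be computed from its first $2M$ values.
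\end{enumerate}
By the first of these, we may assume that the moments are known exactly.

\subsection{Interpolating the moments}
Let $p$ be a prime, $\Z_p$ the $p$-adic integers, and $v$ the valuation; see~\cite{Koblitz}. Every unit $y\in\Z_p^\times$ factors uniquely as $y=\omega(y)\ang y$, as follows. For odd $p$ we have $\omega(y)^{p-1}=1$ and $\ang y\equiv1\pmod p$. For $p=2$ we have $\omega(y)=\pm1$ and $\ang y\equiv1\pmod4$. Both factors are multiplicative in $y$, and $v(\log\ang y)=v(\ang y-1)$.

Call a power series $F(z)=\sum_iF_iz^i$ \emph{tame} if $v(F_i)\ge i/2$ for all $i$. Tame series converge on $\Z_p$ and form a ring containing $\Z_p$. Since $v(i!)\le i/(p-1)$, the series
\[ \ang y^z=\sum_{i\ge0}\frac{(\log\ang y)^i}{i!}\,z^i \]
is tame. At integers $z$ it takes the value its notation suggests.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $F$ be tame, and let $Q$ be the polynomial of degree less than $N$ that agrees with $F$ at $N$ distinct integers. Then every coefficient of $F-Q$ has valuation at least $N/2$.
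\end{lemma}
\begin{proof}
Let $z_1,\dots,z_N$ be the integers, and let $R_i\in\Z[z]$ be the remainder of $z^i$ modulo $\prod_k(z-z_k)$. Then $Q=\sum_iF_iR_i$, so $F-Q=\sum_{i\ge N}F_i\,(z^i-R_i)$.
\end{proof}

The bound does not depend on where the integers lie, or on how many exponentials make up $F$. We need both facts.

\subsection{Uniform priors}
Up to normalization, the moments of a model with uniform priors have the form
\begin{equation}\label{nu}
\nu_r=D^r\prod_{j=1}^m(1+y_j^r).
\end{equation}
The reduction in the next subsection supplies them only at certain scattered primes $r$, so we solve the problem in that generality.

\begin{prop}\label{prop:uniform}
For $\ell,h\ge1$ there is $N=O(\ell^3h^2)$ with the following property. Let $D,y_1,\dots,y_m$, with $m\le\ell$, be positive rationals of size at most $h$, and let $\rho\ge N^2$. Given $\nu_r$ for $N$ distinct odd integers $r\in[\rho,\rho^2]$, one can compute in time $\poly(\rho)$ the multiset of those $y_j$ that differ from $1$, each up to inversion.
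\end{prop}
\begin{proof}
We work with $p=2$, and take $N$ to be a sufficiently large even multiple of $\ell^3\lceil h\rceil^2$. Replacing $(D,y_j)$ by $(Dy_j,1/y_j)$ preserves~\eqref{nu}. We may therefore assume that each $y_j\ne1$ either has $v(y_j)>0$, or is a $2$-adic unit with $y_j>1$. The size of $D$ is then at most $(\ell+1)h$. Let $e$ be the number of $y_j$ equal to $1$, let $J$ index the other units, and put $b=\ell(h+1)$.

The denominators in Lagrange's formula at the given $r$ have valuation at most $2N\log_2\rho\le\rho-N/2$. So Lemma~\ref{lem:interp} has the following consequence.
\begin{quote}
$(*)$\quad From the values of a tame series modulo $2^r$ at each given $r$, we can compute its coefficients modulo $2^{N/2}$.
\end{quote}

\emph{Step 1: the units.} If $y$ is a unit and $r$ is odd, then $(1+y^r)/(1+y)$ is a sum of $r$ units and hence a unit. Therefore $0\le v(\nu_r)-r\,v(D)\le b<r$, which determines $v(D)$. Dividing $\nu_r$ by $2^{r\,v(D)}$, we may assume that $D$ is a unit. Now $\nu_r\equiv F(r)\pmod{2^r}$ for the tame series
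\[ F(z)=2^e\,\omega(D)\ang D^z\prod_{j\in J}\big(1+\omega(y_j)\ang{y_j}^z\big). \]
By $(*)$ we know $F$ modulo $2^{N/2}$.

Let $E(z)=(\exp z-1)/z$. Then
\[ 1-\exp(wz)=-wz\,E(wz),\qquad 1+\exp(wz)=2E(2wz)/E(wz). \]
Define integers $g_y$ by the identity of formal sums
\begin{equation}\label{divisor}
\sum_yg_y[y]=\sum_{j\in J,\ \omega(y_j)=-1}[y_j]\ +\sum_{j\in J,\ \omega(y_j)=1}\big([y_j^2]-[y_j]\big).
\end{equation}
For $j\in J$ we have $y_j\neq\pm1$, so $v(\log\ang{y_j})\le h+1$. Hence, as formal power series,
\[ F(z)=\kappa z^s\ang D^z\prod_yE\big(z\log\ang y\big)^{g_y},\qquad 0\le v(\kappa)\le b . \]
In particular $\kappa z^s$ is the first term of $F$ that is nonzero modulo $2^{N/2}$. Let $L_i$ be the coefficient of $z^{2i}$ in $\log(F/\kappa z^s)$. In terms of the Bernoulli numbers $\beta_{2i}$,
\[ \log E(z)=\frac z2+\sum_{i\ge1}\frac{\beta_{2i}}{2i}\,\frac{z^{2i}}{(2i)!},\qquad\text{so}\qquad
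\frac{2i}{\beta_{2i}}L_i=\sum_yg_y\frac{(\log\ang y)^{2i}}{(2i)!}. \]
For even $t$ we have $y^t=\ang y^t$, and consequently
\begin{equation}\label{powersum}
\sum_yg_y\,(y^t+y^{-t}-2)=2\sum_{i\ge1}t^{2i}\,\frac{2i}{\beta_{2i}}L_i .
\end{equation}

For $0\le t\le16\ell+2$, the left side of~\eqref{powersum} is a rational with odd denominator and size at most $h_1=O(\ell^2h)$. The $i$th term on the right has valuation at least $2i$, so only the terms with $i\le h_1+1$ matter modulo $2^{2h_1+2}$. The coefficients of $F/\kappa z^s$ have valuation at least $-b$, and we know them modulo $2^{N/2-2b}$. Each $L_i$ is a sum of products of at most $2i$ of them, divided by integers at most $2i$. So we know $L_i$ modulo $2^{N/2-O(ib)}$. Finally $v(\beta_{2i})=-1$, by the von Staudt--Clausen theorem, so multiplying by $2i/\beta_{2i}$ loses nothing. Since $h_1b=O(\ell^3h^2)$, our $N$ suffices to reconstruct the left side of~\eqref{powersum} exactly.

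As a function of $t/2$, that side is an exponential sum with at most $4\ell+1$ terms. All the $y$ in it exceed $1$, so $g_y$ is the coefficient belonging to the base $y^2$. Prony's method now gives every nonzero $g_y$.

It remains to invert~\eqref{divisor}. Let $n_y$ be the number of $j\in J$ with $y_j=y$. If $\omega(y)=-1$, then $y$ is not a square and $n_y=g_y$. If $\omega(y)=1$, then $n_y=n'_y-g_y$, where $n'_y=n_{\sqrt y}$ if $\sqrt y$ is rational with $\omega(\sqrt y)=1$, and $n'_y=0$ otherwise. Thus every $y$ with $n_y>0$ arises by repeated squaring from some $y'$ with $g_{y'}\ne0$. We list these numbers up to size $h$ and compute the $n_y$ in increasing order of $y$.

\emph{Step 2: the non-units.} Divide out the factors just found. What remains is $2^eD^r\prod_j(1+y_j^r)$, with all $v(y_j)\ge1$. Its valuation is $e$, and it gives $D^r$ modulo $2^r$. Since $r$ is odd, raising to the power $r$ is invertible on $(\Z/2^r)^\times$. We obtain $D$ modulo $2^r$, reconstruct $D$, and divide out $2^eD^r$.

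Now take $w=1,2,\dots,\lfloor h\rfloor$ in turn, and suppose that the factors with $v(y_j)<w$ have been divided out. The remaining product is congruent to $1+2^{wr}G(r)$ modulo $2^{(w+1)r}$, where
\[ G(z)=\sum_{j:\ v(y_j)=w}\omega(u_j)\ang{u_j}^z,\qquad u_j=y_j/2^w . \]
By $(*)$ we know the tame series $G$ modulo $2^{N/2}$. For $t=1,3,\dots,4\ell-1$, the value $G(t)=\sum_ju_j^t$ is a rational of size $O(\ell^2h)$, which we reconstruct. Prony's method gives the positive numbers $u_j$ with their multiplicities. We divide out their factors and proceed to $w+1$.
\end{proof}

\subsection{From general priors to uniform priors}
Fix an integer $t\ge0$, and define $\nu_r$ by~\eqref{nu} with
\begin{equation}\label{Dy}
D=CA^t,\qquad y_j=c_jx_j^t .
\end{equation}
Let $h\ge1$ bound the sizes of these numbers. In $\nu_r$ the odds $c_j$ are raised to the power $r$, so $\nu_r$ is not a moment of the given model. Nevertheless it can be computed from the moments.

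\begin{lemma}[Raising the priors to a power]\label{lem:power}
Let $p=dr+1$, where $p$ and $r$ are odd primes. Suppose that $C$, $A$ and all $c_j,x_j$ are $p$-adic units, and that $x_j^d\not\equiv1\pmod p$ for every $j$. Then $\nu_r$ can be computed from the first $O(\ell hp^2)$ moments, in time $\poly(\ell,B,h,p,t)$.
\end{lemma}
\begin{proof}
For each residue $a$ modulo $p-1$, consider the tame series
\[ F_a(z)=C\,\omega(A)^a\ang A^z\prod_j\big(1+c_j\,\omega(x_j)^a\ang{x_j}^z\big). \]
By~\eqref{nfbin}, $F_a(z)=\mu_z$ for every positive integer $z\equiv a\pmod{p-1}$. Interpolating $2N'$ of these moments and applying Lemma~\ref{lem:interp}, we obtain $F_a(t)$ modulo $p^{N'}$, whether or not $t\equiv a$. In particular we obtain
\[ F_{t+id}(t)=D\,\omega(A)^{id}\prod_j\big(1+y_j\,\omega(x_j)^{id}\big)\qquad(0\le i<r). \]
By hypothesis each $\xi=\omega(x_j)^d$ is a primitive $r$th root of unity. As $r$ is odd,
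\[ \prod_{i=0}^{r-1}(1+y_j\xi^i)=1+y_j^r,\qquad \prod_{i=0}^{r-1}\omega(A)^{id}=\omega(A)^{(p-1)(r-1)/2}=1 . \]
Therefore $\prod_{i=0}^{r-1}F_{t+id}(t)=\nu_r$. This rational has size $O(\ell hr)$, so $N'=O(\ell hr)$ suffices to reconstruct it.
\end{proof}

The algorithm does not know the $x_j$, so it cannot check the hypothesis of Lemma~\ref{lem:power} directly. We arrange for the hypothesis to hold for most primes by keeping $d$ small. We use the following theorem of Fouvry~\cite{Fouvry}, in the form stated in~\cite{AKS}.
\begin{quote}
\emph{There is $c>0$ such that, for all sufficiently large $P$, there are at least $cP/\log P$ primes $p\le P$ for which $p-1$ has a prime factor $r>p^{2/3}$.}
\end{quote}
Let $Y_t$ be the multiset of those numbers $c_jx_j^t$ that differ from $1$, each taken up to inversion.

\begin{prop}\label{prop:Yt}
$Y_t$ can be computed deterministically from $\poly(\ell,B,t)$ moments in time $\poly(\ell,B,t)$.
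\end{prop}
\begin{proof}
We may take $h=2\ell B(t+1)$. Let $N$ be as in Proposition~\ref{prop:uniform}, and let $P=P_0(N\ell B)^4$ for a large absolute constant $P_0$. List the primes $p\in(P^{3/4},P]$ of the form $p=dr+1$ with $r>p^{2/3}$ prime. There are $\Omega(P/\log P)$ of them. Each has $d<P^{1/3}$ and $r\in[\rho,\rho^2]$, where $\rho=P^{1/2}\ge N^2$.

Greedily form disjoint blocks from the list, each consisting of $N$ primes with distinct values of $r$. A given $r$ belongs to at most $P^{1/3}$ primes, so at most $NP^{1/3}$ primes are left over. There are thus $\Omega(P/(N\log P))$ blocks.

Call a listed prime \emph{bad} if it violates the hypothesis of Lemma~\ref{lem:power}. A bad prime divides the numerator or denominator of one of $C,A,c_j,x_j$, or it divides the numerator of some $x_j^d-1$ with $d<P^{1/3}$. The latter numerator is nonzero and has absolute value at most $2^{2Bd}$. Hence there are $O(\ell BP^{2/3})$ bad primes. The fraction of blocks containing one is $O(N\ell BP^{-1/3}\log P)=O(P^{-1/12}\log P)$, which is less than $1/2$.

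For each block, run the procedure of Lemma~\ref{lem:power} on its $N$ primes, and pass the results to Proposition~\ref{prop:uniform}. Abandon the block if a step fails or exceeds its time bound. Every block without a bad prime returns $Y_t$, so the majority answer is $Y_t$.
\end{proof}

\subsection{Identification: pairing the parameters}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Compute $Y_0$ and $Y_1$. Let $Y_t^*$ be the set consisting of $1$, the elements of $Y_t$, and their inverses. Call $(c,x)$ a \emph{candidate} if $c\in Y_0^*$, $cx\in Y_1^*$ and $x<1$. Every $(c_j,x_j)$ is a candidate, and there are at most $9\ell^2$ candidates.

For distinct candidates $(c,x)$ and $(c',x')$, each of the equations
\[ cx^t=1,\qquad cx^t=c'x'^t,\qquad cx^t\cdot c'x'^t=1 \]
has at most one solution $t$. There are at most $81\ell^4$ equations in all, so we can find $t\in\{0,\dots,81\ell^4\}$ that solves none of them. For this $t$, the multiplicity of a candidate $(c,x)$ among the $(c_j,x_j)$ equals the multiplicity of $cx^t$ in $Y_t$. One more use of Proposition~\ref{prop:Yt} therefore gives all the pairs $(c_j,x_j)$. Finally, \eqref{nfbin} at $t=1,2$ gives $CA$ and $CA^2$.
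\end{proof}

\section{Identifying separated models with general latents}\label{sec:robust}
\subsection{Preliminaries}

\paragraph{The model.}
We return to~\eqref{nf}, now with real parameters. Let $\cI$ be the partition of $[m]$ into the nonempty sets $I_j$. Call a pair of distinct indices \emph{linked} if they lie in the same block of $\cI$. Let $M$ be a known upper bound on the number of indices plus the number of linked pairs. We may take $M=\sum_j\binom{k_j}2$, which is $\ell$ for binary latents.

\paragraph{Separation.}
Let $0<\zeta\le\delta\le1/2$ and $0<\tau\le1/2$. The model is \emph{$(\zeta,\delta,\tau)$-separated} if:
\begin{enumerate}
\item $\zeta\le c_u\le1/\zeta$ and $\tau\le x_u\le1-\delta$ for all $u$;
\item $|x_u-x_v|\ge\zeta$ for all $u\ne v$;
\item for every linked pair $\{u,v\}$, the product $x_ux_v$ differs by at least $\zeta$ from every $x_w$, and from $x_{u'}x_{v'}$ for every other pair $\{u',v'\}$ of distinct indices.
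\end{enumerate}
Almost every model is separated for some $\zeta,\delta,\tau$. Condition~3 is empty for binary latents. In general some condition on products is needed, since a latent with four states can imitate two binary latents. The $x_u$ and the products of linked pairs are $\zeta$-separated points of $[0,1-\zeta]$, so we may assume $1\le M\le1/\zeta$.

\begin{theorem}\label{thm:robust}
There are an absolute constant $\gamma$, a number $n=O(M\delta^{-1}\log(1/\zeta))$, and a deterministic algorithm with the following property. It is given $M,\zeta,\delta,\tau$, an accuracy $\ep\in(0,1)$, and the moments $\mu_1,\dots,\mu_n$ of a $(\zeta,\delta,\tau)$-separated model, each with relative error at most $\ep\tau^{\gamma n}$. Up to relabeling, it outputs the partition $\cI$, and all of $C,A,c_u,x_u$ with relative error at most $\ep$. Its running time is polynomial in $n$, $\log(1/\tau)$, $\log(1/\ep)$ and the length of the input.
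\end{theorem}

The number of observables does not depend on $\ep$. The algorithm needs neither the number of latents nor their numbers of states.

\subsection{Exponential sums with unequal amplitudes}
We need a version of Prony's method whose error is linear in the noise, even when some terms lie below the noise level and others lie far above it.

\begin{lemma}\label{lem:prony}
There are $K=\zeta^{-O(M)}\ge1$ and a polynomial-time algorithm as follows. The input is $\eta>0$ and numbers $y_0,\dots,y_{2M+2}$ such that
\[ \Big|y_i-\lambda_0-\lambda_1i-\sum_sa_s\xi_s^i\Big|\le\eta . \]
Here $\lambda_0,\lambda_1,a_s$ are unknown reals, and the $\xi_s$ are at most $M$ unknown $\zeta$-separated points of $[0,1-\zeta]$. The output is one pair $(\hat a_s,\hat\xi_s)$, with $\hat\xi_s\in[0,1]$, for each $s$ in some subset of the terms; we call these terms \emph{found}. Every term with $|a_s|>K\eta$ is found. For every found term, $\hat a_s$ has the sign of $a_s$, and
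\[ |a_s|\ge\eta,\qquad|\hat a_s-a_s|\le K\eta,\qquad|\hat\xi_s-\xi_s|\le\min\big(\zeta/8,\ K\eta/|a_s|\big). \]
\end{lemma}
\begin{proof}
Taking second differences removes the affine part, multiplies $a_s$ by $(1-\xi_s)^2\in[\zeta^2,1]$, and multiplies the error bound by $4$. Dividing the estimated amplitudes by $(1-\hat\xi_s)^2$ at the end costs a factor $\zeta^{-O(1)}$ in $K$. So it suffices to treat data $y_0,\dots,y_{2M}$ with no affine part. We may also assume that there is at least one term, possibly of amplitude zero.

Let $H=(y_{i+i'})_{0\le i,i'\le M}$. Identify a real polynomial $q$ of degree at most $M$ with its coefficient vector, and put
\[ R(q)=\big(\|Hq\|^2+\eta^2\|q\|^2\big)^{1/2},\qquad\Lambda(x)=\min\{R(q):q(x)=1\}. \]
Then $\Lambda(x)^{-2}=\mathbf x^\top(H^2+\eta^2I)^{-1}\mathbf x$, where $\mathbf x=(1,x,\dots,x^M)^\top$. This is an explicit polynomial in $x$. By root isolation we can therefore maximize $\Lambda$ to within a factor of $2$, on a finite union of intervals, in polynomial time.

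Observe that $(Hq)_i$ is within $\eta\|q\|_1$ of $\sum_sa_sq(\xi_s)\xi_s^i$. We claim that for some $\kappa=\zeta^{-O(M)}$, whenever $x\in[0,1]$ and $\xi_s$ is a node nearest to $x$,
\begin{equation}\label{peaks}
\Lambda(\xi_s)\ge|a_s|/\kappa,\qquad|x-\xi_s|\,\Lambda(x)\le\kappa\eta .
\end{equation}
For the first inequality, take the inner product of $Hq$ with the coefficients of the Lagrange polynomial of the node $\xi_s$. Their absolute values sum to at most $(2/\zeta)^M$, so $|a_sq(\xi_s)|\le\kappa R(q)$. For the second, assume $x\ne\xi_s$ and take $q(z)=\prod_{s'}(z-\xi_{s'})/(x-\xi_{s'})$. This vanishes at every node. All nodes other than $\xi_s$ are at distance at least $\zeta/2$ from $x$, so $\|q\|_1\le(4/\zeta)^M/|x-\xi_s|$. This proves the claim.

Now repeatedly choose a point $\hat\xi$ that maximizes $\Lambda$, to within a factor of $2$, among the points of $[0,1]$ at distance at least $\zeta/2$ from all points accepted so far. Accept it if $\Lambda(\hat\xi)\ge8\kappa\eta/\zeta$. Otherwise, or if no point is available, stop.

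By~\eqref{peaks}, each accepted point lies within $\zeta/8$ of a node, which we say it \emph{matches}. Distinct accepted points match distinct nodes, and a node is available as long as it is unmatched. So when $\hat\xi_s$ is accepted and matches $\xi_s$, we have $\Lambda(\hat\xi_s)\ge|a_s|/(2\kappa)$, and hence
\[ |a_s|\,|\hat\xi_s-\xi_s|\le2\kappa^2\eta . \]
A node that is never matched has $|a_s|\le16\kappa^2\eta/\zeta$.

It follows that $y_i$ is within $\zeta^{-O(M)}\eta$ of $\sum_{s\text{ matched}}a_s\hat\xi_s^{\,i}$. The accepted points are $\zeta/2$-separated. Solving the square Vandermonde system at these points therefore gives $\hat a_s$ with $|\hat a_s-a_s|\le\kappa'\eta$, where $1\le\kappa'\le\zeta^{-O(M)}$. Output the pairs with $|\hat a_s|>2\kappa'\eta$. These have the correct sign and satisfy $|a_s|\ge\eta$. The discarded pairs have $|a_s|\le3\kappa'\eta$.
\end{proof}

\subsection{Linearizing the logarithm of the moments}
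Let $\Gamma$ be a sufficiently large absolute constant, and put
\[ \theta=\frac1{2(2M+3)\,\Gamma M^2K^2},\qquad T=\Big\lceil\frac1\delta\log\frac1{\theta\zeta}\Big\rceil,\qquad n=T+2M+2 . \]
Then $n=O(M\delta^{-1}\log(1/\zeta))$. For $0\le i\le2M+2$ define
\[ a_u=c_ux_u^T,\qquad s_u(i)=a_ux_u^i . \]
The choice of $T$ gives $\zeta\tau^T\le a_u\le\theta$. For a partition $\cP$ of $[m]$, let
\[ \Phi_\cP(s)=\sum_{J\in\cP}\log\Big(1+\sum_{u\in J}s_u\Big)-\sum_us_u . \]
By~\eqref{nf},
\begin{equation}\label{logmu}
\log\mu_{T+i}=\log C+(T+i)\log A+\sum_us_u(i)+\Phi_\cI(s(i)).
\end{equation}

An \emph{estimate} is a list of pairs $(\hat a_u,\hat x_u)\in(0,\infty)\times[0,1]$, together with a partition $\cP$ of the list. In the analysis, the entries are labeled by distinct indices $u\in[m]$; the algorithm does not use the labels. Put $\hat s_u(i)=\hat a_u\hat x_u^i$. An unlisted index has $\hat s_u=0$ and forms a singleton block of $\cP$, so $\Phi_\cP(\hat s(i))$ can be computed from the list alone. A linked pair is \emph{split} if its members lie in different blocks of $\cP$. The estimate is \emph{$\eta$-accurate} if:
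\begin{enumerate}
\item $\cP$ refines $\cI$;
\item $|\hat s_u(i)-s_u(i)|\le\eta$ for all $u\in[m]$ and $0\le i\le2M+2$;
\item $a_ua_v\le\eta$ for every split pair $\{u,v\}$.
\end{enumerate}
The empty estimate is $\theta$-accurate.

\begin{lemma}\label{lem:linear}
If the estimate is $\eta$-accurate with $\eta\le\theta$, then for $0\le i\le2M+2$,
\[ \Phi_\cI(s(i))-\Phi_\cP(\hat s(i))=-\sum_{\{u,v\}\text{ split}}a_ua_v(x_ux_v)^i+O(M^2\theta\eta), \]
with an absolute implied constant.
\end{lemma}
\begin{proof}
Fix $i$ and drop it from the notation. Both $s$ and $\hat s$ lie in $[0,2\theta]^m$, where every partial derivative of $\Phi_\cP$ has absolute value at most $2m\theta$. Hence $|\Phi_\cP(s)-\Phi_\cP(\hat s)|\le2m^2\theta\eta$.

Now fix a block of $\cI$. Let $S_1,S_2,\dots$ be the sums of the $s_u$ over the blocks of $\cP$ that it contains. Put $S=\sum_bS_b\le m\theta\le1$ and $E=\sum_{b<b'}S_bS_{b'}$. For $d\ge2$, the $d$th elementary symmetric function of the $S_b$ is at most $ES^{d-2}/(d-2)!$. So $\prod_b(1+S_b)=1+S+E(1+O(S))$. Since $E\le S^2$, this gives
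\[ \sum_b\log(1+S_b)-\log(1+S)=E\,(1+O(m\theta)). \]
Summed over the blocks of $\cI$, the left sides give $\Phi_\cP(s)-\Phi_\cI(s)$. The quantities $E$ sum to $\sum_{\text{split}}s_us_v\le M\eta$.
\end{proof}

\subsection{Identification: the iteration}
\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $\tilde\mu_t$ be the given moments. Start with the empty estimate and $\eta=\theta$. Each round turns an $\eta$-accurate estimate into an $\eta/(2K)$-accurate one, provided the error in $\log\tilde\mu_t$ is at most $\theta\eta$. A round consists of the following steps.
\begin{enumerate}
\item Compute $y_i=\log\tilde\mu_{T+i}-\Phi_\cP(\hat s(i))$ to within $\theta\eta$, for $0\le i\le2M+2$.
\item Apply Lemma~\ref{lem:prony} with noise level $\eta'=\Gamma M^2\theta\eta$. The found terms of positive amplitude form the new list.
\item Identify each old entry with the new entry whose node is nearest, and transfer the old partition. The other new entries become singletons.
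\item For each found term of negative amplitude, with node $\hat\xi$, take the pair of distinct new entries whose product $\hat x_u\hat x_v$ is nearest to $\hat\xi$, and merge their blocks.
\item Replace $\eta$ by $\eta/(2K)$.
\end{enumerate}

By~\eqref{logmu} and Lemma~\ref{lem:linear}, $y_i$ is within $\eta'$ of an affine function of $i$ plus
\[ \sum_ua_ux_u^i-\sum_{\{u,v\}\text{ split}}a_ua_v(x_ux_v)^i . \]
This sum has at most $M$ terms, and its nodes are $\zeta$-separated points of $[0,1-\zeta]$. So Lemma~\ref{lem:prony} applies. Since it recovers signs, the new list consists of estimates of true pairs $(a_u,x_u)$.

Consider step 3. An old entry $u$ was found in the previous round, at noise level $2K\eta'$. Thus $a_u\ge2K\eta'$, and $u$ is found again. Its old and new nodes are both within $\zeta/8$ of $x_u$, so the identification is correct.

Consider step 4. If the term of a split pair $\{u,v\}$ is found, then $a_ua_v\ge\eta'$. Therefore $a_u,a_v\ge\eta'/\theta>K\eta'$, and both $u$ and $v$ are in the new list. We have $|\hat\xi-\hat x_u\hat x_v|\le3\zeta/8$. By separation, the product of any other pair of new nodes is at distance at least $5\zeta/8$ from $\hat\xi$. So the algorithm merges the blocks of $u$ and $v$, and the partition still refines $\cI$.

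A pair that is still split was not found, so $a_ua_v\le K\eta'$. An unlisted index has $a_u\le K\eta'$. A listed index has
\[ |\hat s_u(i)-s_u(i)|\le|\hat a_u-a_u|+i\,a_u|\hat x_u-x_u|\le(2M+3)K\eta'=\eta/(2K), \]
by the choice of $\theta$. The new estimate is thus $\eta/(2K)$-accurate.

Stop as soon as $\eta\le\eta_*:=\ep(\zeta\tau^T)^2/(\Gamma nM)$. Then $\eta$ is smaller than every $a_u$ and every $a_ua_v$, so all indices are listed and $\cP=\cI$. The estimates $\hat a_u=\hat s_u(0)$ and $\hat x_u=\hat s_u(1)/\hat s_u(0)$ have relative error $O(\eta/(\zeta\tau^{T+1}))$. Hence $\hat c_u=\hat a_u/\hat x_u^T$ has relative error $O(T\eta/(\zeta\tau^{T+1}))$. Equation~\eqref{logmu} at $i=0,1$ gives $\log A$ and $\log C$ to within $O(TM\eta_*)$. For large $\Gamma$, all the relative errors are at most $\ep$.

Every round that is run has $\eta>\eta_*$, so a relative input error of $\theta\eta_*/2$ is tolerated. Since $\theta,\zeta\ge e^{-T}$ and $\tau\le1/2$, this is at least $\ep\tau^{\gamma n}$ for an absolute constant $\gamma$. There are $O(\log(1/\eta_*))$ rounds. The rounding in step 1 keeps all numbers of polynomial length.
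\end{proof}

\begin{corollary}\label{cor:samples}
The conclusion of Theorem~\ref{thm:robust} can be attained with probability $0.99$ from $\ep^{-2}\tau^{-O(n)}/\mu_n$ independent samples of $(X_1,\dots,X_n)$. For binary latents with positive coefficients, and $A,\delta,\tau$ bounded below by constants, this is $\ep^{-2}\zeta^{-O(\ell)}$ samples of $O(\ell\log(1/\zeta))$ observables.
\end{corollary}
\begin{proof}
With $N$ samples, the empirical value of $\mu_t$ has relative variance at most $1/(N\mu_t)\le1/(N\mu_n)$. Apply Chebyshev's inequality and a union bound. In the binary case, $\mu_n\ge CA^n$ and $C=\prod_j(1+c_j)^{-1}\ge(\zeta/2)^\ell$.
\end{proof}

\section{Limits on identification}
\subsection{The number of samples}
Both algorithms read exponentially accurate moments. This cannot be avoided, even for separated models with uniform priors.

\begin{prop}\label{prop:lower}
Suppose $18n\ell^3\zeta\le1/2$. There are two $(\zeta,\frac14,\frac14)$-separated models, with $\ell$ binary latents, uniform priors and $A=1$, such that:
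\begin{enumerate}
\item every $x_j$ of one is at distance at least $2\zeta$ from every $x_j$ of the other;
\item their laws on $n$ observables are within total variation distance $e\,(18n\ell^3\zeta)^\ell$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\xi$ and $\xi'$ list the $\ell$ solutions of $T_\ell=\frac12$ and of $T_\ell=-\frac12$ respectively, where $T_\ell$ is the Chebyshev polynomial. These are $2\ell$ distinct numbers of the form $\cos(\pi i/(3\ell))$ with $0<i<3\ell$. Any two differ by at least $1-\cos(\pi/(3\ell))\ge2/(9\ell^2)$. The two lists have the same elementary symmetric functions of degree less than $\ell$. Put $\rho=9\ell^2\zeta\le\frac14$. Take $x_j=\frac12+\rho\xi_j$ in one model and $x_j=\frac12+\rho\xi'_j$ in the other.

Let $p(x)$ be the vector of probabilities of the $2^n$ outcomes. An outcome with $w$ ones has probability
\[ 2^{-\ell}\sum_{S\subseteq[\ell]}x_S^w(1-x_S)^{n-w},\qquad x_S=\prod_{j\in S}x_j , \]
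which is a symmetric polynomial in $x$. Suppose the $x_j$ are complex numbers within $R=1/(2n\ell)$ of $\frac12$. Then $|x_S-2^{-|S|}|\le1/(2n)$, so $|x_S|+|1-x_S|\le1+1/n$ and $\|p(x)\|_1\le e$.

The function $\lambda\mapsto p(\frac12+\lambda\xi)-p(\frac12+\lambda\xi')$ thus has norm at most $2e$ on the disc $|\lambda|\le R$. It vanishes to order $\ell$ at $0$, because symmetric polynomials of degree less than $\ell$ agree at $\xi$ and $\xi'$. By the Schwarz lemma, its norm at $\lambda=\rho$ is at most $2e(\rho/R)^\ell$.
\end{proof}

For $\zeta\le(18n\ell^3)^{-2}$, identification to relative error $\zeta$ therefore requires $\Omega(\zeta^{-\ell/2})$ samples. This matches Corollary~\ref{cor:samples} up to the constant in the exponent.

\subsection{Latents with four states}
Without separation, different normal forms can have the same moments. Finding any one of them is already hard.

\begin{theorem}\label{thm:hard}
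Consider models with $\ell$ latents of at most four states and rational parameters of size at most $B$. Suppose that an algorithm, given $\poly(\ell,B)$ exact moments of any such model, returns in time $\poly(\ell,B)$ the normal form of a model with latents of at most four states and the same $\mu_t$ for all $t\ge1$. Then $\mathrm P=\mathrm{NP}$.
\end{theorem}
\begin{proof}
We reduce from Numerical Matching with Target Sums, which is NP-complete~\cite[SP17]{GJ}. The input is three lists of $\ell$ positive integers $a_i,b_i,s_i<N$ with $\sum a_i+\sum b_i=\sum s_i$. The question is whether they can be grouped into triples $(a,b,s)$, with one number from each list, such that $a+b=s$. Add $10N$ to each $a_i$, $14N$ to each $b_i$, and $24N$ to each $s_i$; this preserves the solutions. Put $L=(30N)^2$ and
\[ G(y)=\prod_{i=1}^\ell(y+a_i)(y+b_i)(y^2-s_iy+L),\qquad\mu_t=G(2^{-t})/G(1). \]
The quadratic factors are irreducible over the reals.

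Suppose there is a solution. Each of its triples contributes the factor
\[ (y+a)(y+b)(y^2-sy+L)=y^4+(L+ab-s^2)y^2+s(L-ab)y+abL , \]
which has four positive coefficients. So the $\mu_t$ are the moments of a model with $\ell$ four-state latents and $B=O(\log N)$.

Consider any normal form that the algorithm may return. Expanding~\eqref{nf} produces no cancellation, so $A=1$ and every $x_u$ is a power of $\frac12$. We obtain a factorization of $G$ into monic polynomials, each with nonnegative coefficients and at most four terms. The roots of each factor have a nonpositive sum, and the roots of $G$ sum to zero. So the roots of each factor sum to zero. That is, the numbers $a_i,b_i$ that occur in a factor have the same sum as the $s_i$ that occur in it.

By Descartes' rule of signs, a factor contains at most three of the numbers $a_i,b_i$. These sum to less than $45N$, so a nonconstant factor contains exactly one $s_i$, which lies in $(24N,25N)$. The only way to reach this interval is with one $a_i$ and one $b_i$. The factorization therefore exhibits a solution. To decide an instance, run the algorithm for its polynomial time bound and check whether its output exhibits a solution.
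\end{proof}

\section*{Open questions}
The main remaining problem is to combine the strengths of the two algorithms. Can every model with binary latents and real parameters be identified robustly, with a dependence on $1/\delta$ that is only polylogarithmic?

Both algorithms use a number of observables that depends on the parameters, through $B$ or through $\zeta$ and $\delta$. We do not know whether polynomial time is possible with the $O(\ell)$ observables that suffice for local identifiability.

Theorems~\ref{thm:exact} and~\ref{thm:hard} leave open the worst-case complexity for latents with three states. The questions of~\cite{GKMSS} about observables that are not identically distributed, and about symmetric functions other than the product, are not treated here.

\end{document}
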